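\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive Newton Method for Empirical Risk Minimization\\ with an Optimal Number of Iterations}
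\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Newton steps are needed to minimize an empirical risk over $N$ samples to its statistical accuracy. The Ada Newton method of Mokhtari and Ribeiro takes one step per doubling of the sample, for a total of about $\log_2N$ steps and two passes over the data. We show that with stronger regularization at intermediate stages any growth factor can be used, except in a number of steps that does not depend on $N$. If the statistical accuracy is of order $N^{-\gamma}$, the resulting method needs $(\gamma+o(1))\ln N/\ln\ln N$ unit Newton steps from a cold start. The bound covers the logistic loss and depends neither on the dimension nor on a condition number. For the regularization constants allowed in Ada Newton, and under a bias condition that every fixed problem eventually satisfies, the method makes $1+o(1)$ passes. We also prove that the number of iterations is optimal, including its leading constant, among all randomized methods that use derivatives of any order.
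\end{abstract}

\section{Introduction}\label{sec_intro}

In large-scale empirical risk minimization (ERM), a second order method pays for every sample it reads and for every Hessian it factors. Adaptive sample size methods \cite{starting} limit both costs by solving a chain of problems on nested subsamples, each only as accurately as its size warrants. Mokhtari and Ribeiro \cite{ada} combined this idea with Newton's method; see also \cite{dyna,ada2}. Let $V_n$ be the statistical accuracy of $n$ samples, and let $R_n$ be the empirical risk with regularizer $(cV_n/2)\|\bw\|^2$. Theorem 1 of \cite{ada} gives conditions under which one Newton step turns a $V_m$-optimal point of $R_m$ into a $V_n$-optimal point of $R_n$. For losses with $M$-Lipschitz gradients, it is used there with $n=2m$, large $m$, and $c>64(\sqrt M+2)^2$.

Later work made the stages cheaper, by means of first order \cite{firstorder}, truncated Newton \cite{truncated} or quasi-Newton updates \cite{adaqn}, but kept a logarithmic number of them. A second line of work studies Newton's method for quasi-self-concordant losses \cite{bach}, whose Hessians change by at most a factor $e^{\kappa t}$ over a distance $t$. Write $B$ for $\kappa$ times a bound on the norm of the solution, and $\Lambda$ for the logarithm of the inverse accuracy. The closest result to ours is due to Marteau-Ferey, Bach and Rudi \cite{mbr}, who follow the regularization path in $O((1+B)\Lambda)$ Newton steps. Similar bounds hold for trust region \cite{ksj} and gradient regularized \cite{doikov} Newton methods, and acceleration replaces $B$ by $B^{2/3}$ at the price of further logarithms \cite{ball,doikov}. For fixed $B$, all these bounds are at least of order $\Lambda\asymp\log N$. Four issues with the guarantee of \cite{ada} motivate this paper:

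\begin{itemize}
\item[\bf(i)] Its conditions force $V_m/V_n\le c/(32M)$, so it cannot give fewer than order $\log N$ steps. To our knowledge, no later result does so for this class of problems without depending on the conditioning or on additional regularity of the solution.
\item[\bf(ii)] With a bounded growth factor, the subsamples cost a constant fraction of a pass in addition to the final pass.
\item[\bf(iii)] It requires a large $c$ and a warm start, and it does not bound the initial phase in which the sample cannot yet be doubled.
\item[\bf(iv)] Its proof treats $R_n$ as standard self-concordant because the losses are. This does not follow, since dividing a function by $n$ multiplies its self-concordance constant by $\sqrt n$; see also \cite[Section 2]{mbr}. Moreover, the logistic loss is not self-concordant.
\end{itemize}

We address (i)--(iv) with a method that we call Long-Step Ada Newton (Section \ref{sec_method}). For an arbitrary $\alpha\ge2$, each iteration tries to divide both the regularization and the statistical error by $\alpha$ with one unit Newton step. A test that needs no further data tells whether the attempt is safe. If it is not, the method makes a smaller reduction, and we show that the squared norm of the iterate then grows by a definite amount. Since this norm is bounded, only $O(\alpha B^2)$ attempts can fail, whatever the value of $N$ (Section \ref{sec_analysis}). Taking $\alpha$ slightly smaller than $\Lambda$ gives $(1+o(1))\Lambda/\ln\Lambda$ iterations, and a lower bound shows that this is optimal (Section \ref{sec_lower}). Taking $\alpha=2$ improves the product $B\Lambda$ of \cite{mbr} to $\Lambda+B\sqrt\Lambda$.

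\section{Empirical risk minimization}\label{sec_erm}

Let $f(\bw,z)$ be a loss that is convex in $\bw\in\reals^p$. We suppose that the statistical loss $L(\bw):=\E[f(\bw,Z)]$ is finite and has a minimizer, and we let $\bw^*$ be the minimizer of least norm. Given independent samples $z_1,\dots,z_N$, define for $n\le N$ and $\mu>0$
\[
L_n(\bw):=\frac1n\sum_{k=1}^nf(\bw,z_k),\qquad R_{n,\mu}(\bw):=L_n(\bw)+\frac\mu2\|\bw\|^2 .
\]
The minimizer of $R_{n,\mu}$ is $\bw_{n,\mu}$, and $G_{n,\mu}(\bw):=R_{n,\mu}(\bw)-R_{n,\mu}(\bw_{n,\mu})$ is the suboptimality of $\bw$.

Fix a regularization constant $c>0$. Let $\kappa$ be the quasi-self-concordance constant of the losses (Assumption \ref{ass_qsc} in Section \ref{sec_analysis}). Under the assumptions of \cite{ada} one can take $\kappa=2\sqrt M$. Any larger value is also valid, and we increase $\kappa$ if necessary so that $c\le1600\kappa^2$. Set
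\begin{equation}\label{eq_DB}
D:=\|\bw^*\|+\frac2{\sqrt c},\qquad B:=\kappa D,\qquad \cW:=\Big\{\bw:\|\bw\|\le D+\frac1\kappa\Big\}.
\end{equation}
Then $B\ge2\kappa/\sqrt c\ge1/20$.

Sample sizes are taken from the grid $\cN:=\{\lceil N/2^j\rceil:0\le j\le J\}$. Its smallest element is $m_0$, which may equal $1$. The statistical accuracies are positive numbers $V_n$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq_event}
\sup_{\bw\in\cW}|L(\bw)-L_n(\bw)|\le V_n\qquad\text{for all }n\in\cN .
\end{equation}
This is the condition that \cite{ada} needs along a doubling schedule, except that we impose it on a ball instead of on $\reals^p$. Our upper bounds are deterministic consequences of \eqref{eq_event}. As in \cite{ada}, we put $R_n:=R_{n,cV_n}$ and $\bw_n^*:=\bw_{n,cV_n}$, and the goal is a point $\bw$ with
\begin{equation}\label{eq_goal}
R_N(\bw)-R_N(\bw_N^*)\le V_N .
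\end{equation}
We write $\mu_*:=cV_N$ and $\|\bd\|_\bA:=(\bd^T\bA\bd)^{1/2}$. The letter $C$ denotes absolute constants.

\section{Long-Step Ada Newton}\label{sec_method}

We say that $\bw$ is \emph{$\eps$-centered at $\mu$} if $G_{N,\mu}(\bw)\le\eps\mu$. The method maintains this property while lowering $\mu$, although it never evaluates $G_{N,\mu}$. For a growth factor $\alpha\ge2$ the tolerance is
\[
\eps=\eps_\alpha:=\frac1{800\,\alpha\kappa^2}.
\]
One step starts from a pair $(\bw,\mu)$ and a proposed regularization $\nu<\mu$. Let $n$ be the smallest element of $\cN$ with $V_n\le\eps\nu/8$, or $n=N$ if there is none. Evaluate $\bg:=\nabla L_n(\bw)$ and $\bH:=\nabla^2L_n(\bw)$. These determine the Newton direction of $R_{n,x}$ for every $x>0$, and we measure its length in the norm of the \emph{current} regularization:
\begin{equation}\label{eq_direction}
\bd(x):=-(\bH+x\bI)^{-1}(\bg+x\bw),\qquad q(x):=\|\bd(x)\|^2_{\bH+\mu\bI}.
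\end{equation}
If $q(\nu)\le40\eps\mu$, set $\mu':=\nu$ and call the step \emph{full}. Otherwise choose $\mu'\in(\nu,\mu)$ with $36\eps\mu\le q(\mu')\le40\eps\mu$ and call the step \emph{damped}. In both cases the new iterate is
\begin{equation}\label{eq_step}
\bw':=\bw+\bd(\mu').
\end{equation}
After one eigendecomposition of $\bH$, the value $\mu'$ is found by scalar bisection without reading any data. Choosing the next regularization from the size of the Newton step is an idea of \cite{dyna}, where the Newton decrement of the new objective is tested. The following theorem takes the place of \cite[Theorem 1]{ada}.

\begin{theorem}\label{thm_step}
Suppose that Assumptions \ref{ass_qsc} and \ref{ass_V} and the event \eqref{eq_event} hold. Let $\alpha\ge2$ and $\eps=\eps_\alpha$. Let $\bw$ be $\eps$-centered at $\mu$, and let $\max\{\mu/\alpha,\mu_*\}\le\nu<\mu$. Then the step \eqref{eq_step} is well defined and $\bw'$ is $\eps$-centered at $\mu'$. If the step is damped, then
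\begin{equation}\label{eq_gain}
\|\bw'\|^2-\|\bw\|^2\ \ge\ \frac{12\,\eps\mu}{\mu-\mu'} .
\end{equation}
\end{theorem}

\begin{proof}See Section \ref{sec_analysis}.\end{proof}

Theorem \ref{thm_step} places no upper bound on $\alpha$ and no lower bound on $c$. If $V_n$ is proportional to $n^{-\gamma}$, dividing $\nu$ by $\alpha$ multiplies the sample size by $\alpha^{1/\gamma}$, up to rounding to the grid. Algorithm \ref{alg} repeats the step until the regularization reaches a level $\bar\mu$ at which the sample is still a small fraction of the dataset when $\alpha$ is large. It then tries to finish with a single Newton step on $R_N$, in the spirit of one-step estimators \cite[Section 5.7]{vdv}. If that step cannot be certified, it continues with growth factor $2$.

\begin{algorithm}[t]
\caption{Long-Step Ada Newton}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} growth factor $\alpha\ge2$, constants $c$ and $\kappa$, accuracies $(V_n)_{n\in\cN}$.
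\STATE \textbf{Subroutine} $\textsc{Follow}(\bw,\mu,\mu_{\rm end},\alpha)$: while $\mu>\mu_{\rm end}$, replace $(\bw,\mu)$ by the pair $(\bw',\mu')$ of \eqref{eq_step}, computed with $\eps=\eps_\alpha$ and $\nu=\max\{\mu/\alpha,\mu_{\rm end}\}$. Then return $\bw$.
\STATE Set $\Gamma=4V_{m_0}+\|\nabla L_{m_0}(\bzero)\|/\kappa$, \ $\bar\mu=\alpha V_N/\eps_\alpha$, \ $\mu_{\rm init}=\max\{\Gamma/\eps_\alpha,\bar\mu\}$.
\STATE Long steps: $\bw=\textsc{Follow}(\bzero,\mu_{\rm init},\bar\mu,\alpha)$.
\STATE Trial step, made only if $c\ge16\kappa^2$: form $\bd(\cdot)$ from $\bg=\nabla L_N(\bw)$ and $\bH=\nabla^2L_N(\bw)$. If $\|\bd(\mu_*)-\bd(\bar\mu)\|^2_{\bH+\mu_*\bI}\le8V_N$, output $\bw+\bd(\mu_*)$ and stop.
\STATE Short steps: output $\textsc{Follow}(\bw,\bar\mu,\mu_*,2)$.
\end{algorithmic}
\end{algorithm}

Let $K$ be the number of iterations of Algorithm \ref{alg}, including the trial step. Each iteration evaluates one gradient and one Hessian and factors that Hessian once. Let $P$ be the number of passes, that is, the total number of samples read divided by $N$. Our main result bounds these two quantities.

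\begin{theorem}\label{thm_main}
Suppose that Assumptions \ref{ass_qsc} and \ref{ass_V} hold, let $\alpha\ge2$, and put $\Lambda:=\ln(\Gamma/V_N)$ and $\ell:=\ln(\alpha+\kappa^2/c)$. On the event \eqref{eq_event}, the output of Algorithm \ref{alg} satisfies \eqref{eq_goal}, and
\begin{align}
K&\le\frac{\Lambda}{\ln\alpha}+\min\Big\{400\,\alpha B^2,\ 20B\sqrt{\alpha\Lambda}\Big\}+C\big(\ell+B\sqrt\ell\,\big),\label{eq_K}\\
P&\le CB\sqrt{\ln(2+\kappa^2/c)}+\frac{(K+1)m_0}{N}.\label{eq_P}
\end{align}
Define the regularization bias $\beta(x):=L(\bw^*)+\frac x2\|\bw^*\|^2-\min_\bw\{L(\bw)+\frac x2\|\bw\|^2\}$. If in addition
\begin{equation}\label{eq_bias}
c\ge16\kappa^2\qquad\text{and}\qquad\beta(6\bar\mu)\le V_N,
\end{equation}
then the trial step is accepted and
\begin{equation}\label{eq_onepass}
P\le1+CB\sqrt{\frac{\ln\alpha}{\alpha}}+\frac{(K+1)m_0}{N}.
\end{equation}
\end{theorem}

\begin{proof}See Section \ref{sec_analysis}.\end{proof}

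For $\alpha=2$ and $c$ of order $\kappa^2$, the bound \eqref{eq_K} is $O(\Lambda+B\sqrt\Lambda)$. The scheme of \cite[Theorem 1]{mbr} uses up to $(3+11\kappa\|\bw_N^*\|)\ln(7\kappa\|\nabla L_N(\bzero)\|/\mu_*)$ stages, all with full gradients, and this is of order $B\Lambda$ when $\|\bw_N^*\|$ is comparable to $D$. The gain in terms of $N$ appears when $\alpha$ grows with $N$.

\begin{corollary}\label{cor}
Fix $c$, $\kappa$ and a learning problem satisfying Assumption \ref{ass_qsc}. Let $m_0=1$ and $V_n=V_1n^{-\gamma}$, with $0<\gamma\le1$ and $V_1=N^{o(1)}$. Choose $\alpha=\max\{2,\Lambda/\ln^2\Lambda\}$. On the event \eqref{eq_event}, as $N\to\infty$,
\[
K\le(\gamma+o(1))\frac{\ln N}{\ln\ln N},\qquad\text{and}\qquad P\le1+o(1)\ \text{ if }c\ge16\kappa^2 .
\]
The bound on $K$ is uniform over all problems, in all dimensions, for which $B$ and $\max_{\|\bw\|\le1/\kappa}L(\bw)-L(\bzero)$ are bounded.
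\end{corollary}

\begin{proof}See Section \ref{app_cor} in the Appendix.\end{proof}

We allow $V_1$ to grow slowly to leave room for a union bound over $\cN$. With $\kappa=2\sqrt M$, the requirement $c\ge16\kappa^2$ reads $c\ge64M$, so it holds whenever the condition $c>64(\sqrt M+2)^2$ of \cite{ada} does.

One may also read \cite{ada} as assuming that $R_n$ itself is standard self-concordant. Under that stronger hypothesis, a simple observation shows that the sample size can be squared at every step.

\begin{proposition}\label{prop_square}
Suppose that $R_n$ is standard self-concordant, and that $|L-L_m|\le V_m$ and $|L-L_n|\le V_n$ on the ball of radius $\|\bw^*\|+4/\sqrt c$ about the origin. Let $R_m(\bw_m)-R_m(\bw_m^*)\le V_m$ and $a:=7+c\|\bw^*\|^2/2$. If $144a^2V_m^2\le V_n\le V_m$, then one Newton step on $R_n$ from $\bw_m$ gives a point $\bw_n$ with $R_n(\bw_n)-R_n(\bw_n^*)\le V_n$.
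\end{proposition}

\begin{proof}See Section \ref{app_square} in the Appendix.\end{proof}

For $V_n$ proportional to $n^{-\gamma}$ this permits $n\asymp m^2$. From a warm start of large constant size it gives $O(\log\log N)$ steps and $1+O(N^{-1/2})$ passes. Section \ref{sec_lower} shows that self-concordance of the individual losses does not allow such a rate uniformly in the dimension.

\section{Convergence Analysis}\label{sec_analysis}

This section proves Theorems \ref{thm_step} and \ref{thm_main}. We work on the event \eqref{eq_event} and under the following assumptions.

\begin{assumption}\label{ass_qsc}
For every $z$, the loss $f(\cdot,z)$ is convex and twice continuously differentiable on $\reals^p$, and
\begin{equation}\label{eq_qsc}
\nabla^2f(\bw',z)\preceq e^{\kappa\|\bw'-\bw\|}\,\nabla^2f(\bw,z)\qquad\text{for all }\bw,\bw'.
\end{equation}
\end{assumption}

\begin{assumption}\label{ass_V}
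On $\cN$, the sequence $V_n$ is nonincreasing and the sequence $nV_n$ is nondecreasing.
\end{assumption}

Condition \eqref{eq_qsc} follows by integration from $|\nabla^3f[\bh,\bh,\bv]|\le\kappa\|\bh\|^2_{\nabla^2f}\|\bv\|$. The logistic loss satisfies it when the features have norm at most $\kappa$ \cite{bach}. A standard self-concordant loss satisfies $|\nabla^3f[\bh,\bh,\bv]|\le2\|\bh\|^2_{\nabla^2f}\|\bv\|_{\nabla^2f}$ \cite{nn}, so Assumptions 1 and 2 of \cite{ada} imply \eqref{eq_qsc} with $\kappa=2\sqrt M$. Unlike standard self-concordance, \eqref{eq_qsc} passes to $L_n$ and $R_{n,\mu}$ with the same constant. Assumption \ref{ass_V} is also used in \cite{ada}, where its second part appears in Proposition 2. The gradient concentration required by Assumption 3 of \cite{ada} is not needed.

Let $\lambda_{n,\mu}(\bw):=\|\nabla R_{n,\mu}(\bw)\|_{\nabla^2R_{n,\mu}(\bw)^{-1}}$ be the Newton decrement. Let $\varphi(s):=(e^s-1-s)/s^2$, which is positive and increasing with $\varphi(0)=1/2$. The first lemma collects estimates of a standard kind \cite{bach,mbr,doikov} with the constants that we need.

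\begin{lemma}\label{lem_newton}
Fix $n$, $\mu$ and $\bw$. Write $\lambda=\lambda_{n,\mu}(\bw)$, $G=G_{n,\mu}(\bw)$, $\bH=\nabla^2L_n(\bw)$ and $\bA=\bH+\mu\bI$.
\begin{itemize}
\item[(a)] If $x:=\kappa\lambda/\sqrt\mu<1$, then $G\le\frac{1+x}2\lambda^2\le\lambda^2$.
\item[(b)] If $\kappa^2G<3\mu/8$, then $\lambda^2\le\frac83G$.
\item[(c)] For all $\bh$ and $\bd$, $\ \|(\nabla^2L_n(\bw+\bh)-\bH)\bd\|_{\bA^{-1}}\le(e^{\kappa\|\bh\|}-1)\|\bd\|_\bH$. Consequently
\[
\|\nabla L_n(\bw+\bd)-\nabla L_n(\bw)-\bH\bd\|_{\bA^{-1}}\le\varphi(\kappa\|\bd\|)\,\kappa\|\bd\|\,\|\bd\|_\bH .
\]
\item[(d)] If $\bd=-\bA^{-1}\nabla R_{n,\mu}(\bw)$ and $\kappa\|\bd\|\le1/2$, then $\lambda_{n,\mu}(\bw+\bd)\le\kappa\|\bd\|\,\|\bd\|_\bH$.
\end{itemize}
\end{lemma}

The second lemma compares different sample sizes. Its first claim is a localized form of \cite[Lemma 7]{ada}.

\begin{lemma}\label{lem_transfer}
Let $\mu\ge\mu_*$. Then $\|\bw_{N,\mu}\|\le D$, and every point that is $\eps$-centered at $\mu$ has norm at most $D+\sqrt{2\eps}$. For $\bw\in\cW$ and $n\in\cN$ we have $G_{N,\mu}(\bw)\le G_{n,\mu}(\bw)+4V_n$. If $\mu\ge4\kappa^2V_n$, we also have $G_{n,\mu}(\bw)\le G_{N,\mu}(\bw)+4V_n$.
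\end{lemma}

Both lemmas are proved in Section \ref{app_lemmas}. We will also use the elementary inequality
\begin{equation}\label{eq_amgm}
\|\bd\|\,\|\bd\|_\bH\le\frac{\|\bd\|^2_{\bH+\mu\bI}}{2\sqrt\mu}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_step}]
Either $n=N$, or $4V_n\le\eps\nu/2$ and hence $\nu\ge4\kappa^2V_n$. In both cases, using Lemma \ref{lem_transfer} in the second,
\begin{equation}\label{eq_transfer}
|G_{n,x}-G_{N,x}|\le\eps\nu/2\quad\text{on }\cW,\qquad\text{for all }x\ge\nu .
\end{equation}
We have $\|\bw\|\le D+\sqrt{2\eps}$, so $\bw\in\cW$ and $G_{n,\mu}(\bw)\le\frac32\eps\mu$. Lemma \ref{lem_newton}(b) then gives
\begin{equation}\label{eq_start}
q(\mu)=\lambda_{n,\mu}(\bw)^2\le4\eps\mu .
\end{equation}
Since $q$ is continuous, a suitable $\mu'$ exists whenever $q(\nu)>40\eps\mu$. Thus the step is well defined.

Write $\bd=\bd(\mu')$. From $q(\mu')\le40\eps\mu$ we get $\kappa\|\bd\|\le\kappa\sqrt{40\eps}<1/6$, and therefore $\bw'\in\cW$. By Lemma \ref{lem_newton}(d) for $R_{n,\mu'}$, and by \eqref{eq_amgm} with the old value $\mu$,
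\[
\lambda_{n,\mu'}(\bw')^2\le\kappa^2\big(20\eps\sqrt\mu\big)^2=\frac{\eps\mu}{2\alpha}\le\frac{\eps\mu'}2 .
\]
Lemma \ref{lem_newton}(a) gives $G_{n,\mu'}(\bw')\le\eps\mu'/2$, and \eqref{eq_transfer} gives $G_{N,\mu'}(\bw')\le\eps\mu'$. So $\bw'$ is $\eps$-centered at $\mu'$.

To prove \eqref{eq_gain}, write the Newton system as $(\bH+\mu'\bI)\bd=-(\bg+\mu\bw)+(\mu-\mu')\bw$. Take the inner product with $2\bd$ and use $2\bw^T\bd=\|\bw'\|^2-\|\bw\|^2-\|\bd\|^2$. This gives the identity
\begin{equation}\label{eq_identity}
(\mu-\mu')\big(\|\bw'\|^2-\|\bw\|^2\big)=\|\bd\|^2_{\bH+\mu'\bI}+\|\bd\|^2_{\bH+\mu\bI}+2(\bg+\mu\bw)^T\bd .
\end{equation}
By the Cauchy--Schwarz inequality, the right hand side is at least $\sqrt{q(\mu')}\big(\sqrt{q(\mu')}-2\lambda_{n,\mu}(\bw)\big)$. In a damped step $\sqrt{q(\mu')}\ge6\sqrt{\eps\mu}$, so by \eqref{eq_start} this is at least $12\eps\mu$.
\end{proof}

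We now charge the damped steps to the growth of $\|\bw\|^2$. Bounding the number of long steps by a squared distance is familiar from proximal methods \cite{ms}. Here the potential is the squared norm along the regularization path, and a single budget serves all scales of $\mu$.

\begin{proposition}\label{prop_count}
Consider a call $\textsc{Follow}(\bw_0,\mu_0,\mu_{\rm end},\alpha)$ with $\mu_0\ge\mu_{\rm end}\ge\mu_*$ and with $\bw_0$ being $\eps_\alpha$-centered at $\mu_0$. Let step $k$ start from $(\bw_k,\mu_k)$, and put $T:=\ln(\mu_0/\mu_{\rm end})$. The call returns a point that is $\eps_\alpha$-centered at $\mu_{\rm end}$. It makes at most $\lceil T/\ln\alpha\rceil$ full steps and at most $\min\{400\alpha B^2,20B\sqrt{\alpha T}\}$ damped steps. Moreover, for any $a\ge\mu_{\rm end}$ and $t:=\ln(a/\mu_{\rm end})$,
\begin{equation}\label{eq_weighted}
\sum_k\min\Big\{1,\frac a{\mu_k}\Big\}\le3+\frac t{\ln\alpha}+20B\sqrt{\alpha\big(t+\tfrac12\big)} .
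\end{equation}
\end{proposition}

\begin{proof}
Write $\eps=\eps_\alpha$. By Theorem \ref{thm_step}, every $\bw_k$ is $\eps$-centered at $\mu_k$. A full step either ends the call or divides $\mu$ by $\alpha$, which gives the bound on full steps.

Suppose that $\mu_k\le\mu_j/2$. Adding the inequalities $R_{N,\mu_j}(\bw_j)\le R_{N,\mu_j}(\bw_k)+\eps\mu_j$ and $R_{N,\mu_k}(\bw_k)\le R_{N,\mu_k}(\bw_j)+\eps\mu_k$ gives
\[
\|\bw_j\|^2-\|\bw_k\|^2\le2\eps\,\frac{\mu_j+\mu_k}{\mu_j-\mu_k}\le6\eps .
\]
Hence a run of full steps between two damped steps lowers $\|\bw\|^2$ by at most $6\eps$, however long the run is. Put $\tau_k:=1-\mu_{k+1}/\mu_k\in(0,1)$. By \eqref{eq_gain}, a damped step raises $\|\bw\|^2$ by at least $12\eps/\tau_k\ge6\eps+6\eps/\tau_k$. Since $D\ge1/(20\kappa)$, we have $\sqrt{2\eps}\le D/\sqrt2$, and so $\|\bw_k\|^2\le3D^2$ by Lemma \ref{lem_transfer}. Telescoping from the first damped step to the end of any later one yields
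\begin{equation}\label{eq_budget}
\sum_{k\text{ damped}}\frac1{\tau_k}\le\frac{3D^2}{6\eps}=400\,\alpha B^2 .
\end{equation}
In particular there are at most $400\alpha B^2$ damped steps, and the call terminates. We also have $\sum_k\tau_k\le\sum_k\ln(\mu_k/\mu_{k+1})=T$. The Cauchy--Schwarz inequality and \eqref{eq_budget} then bound the number of damped steps by $20B\sqrt{\alpha T}$.

For \eqref{eq_weighted}, let $h(x):=\min\{1,a/x\}$. The starting values $\mu_k$ of the full steps exceed $\mu_{\rm end}$ and are separated by factors of at least $\alpha$. At most $1+t/\ln\alpha$ of them are at most $a$, and the others contribute at most $2$ to the sum. Since $h(x)^2/x$ is decreasing,
\[
\sum_k\tau_kh(\mu_k)^2\le\int_{\mu_{\rm end}}^\infty\frac{h(x)^2}x\,dx=t+\frac12 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq_budget}, the damped steps contribute at most $20B\sqrt{\alpha(t+1/2)}$.
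\end{proof}

It remains to analyze the trial step. Theorem \ref{thm_step} does not cover it, because sampling noise can move $\bw_N^*$ by a distance of order $1/\sqrt c$, which is much larger than $\sqrt{\eps_\alpha}$. We split the step into a part that is short in the Euclidean norm and a part that is short in the Hessian norm.

\begin{proposition}\label{prop_trial}
Let $c\ge16\kappa^2$ and let $\bw$ be $\eps_\alpha$-centered at $\bar\mu$. If the trial step is accepted, its output satisfies \eqref{eq_goal}. If $\beta(6\bar\mu)\le V_N$, the trial step is accepted.
\end{proposition}

\begin{proof}See Section \ref{app_trial} in the Appendix.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
\emph{Accuracy.} Note that $\bar\mu=800\alpha^2\kappa^2V_N\ge2\mu_*$. Let $\bg_0=\nabla L_{m_0}(\bzero)$. We have $\mu_{\rm init}\ge\kappa^2\Gamma\ge\kappa\|\bg_0\|$, so Lemma \ref{lem_transfer} and strong convexity give
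\[
G_{N,\mu_{\rm init}}(\bzero)\le\frac{\|\bg_0\|^2}{2\mu_{\rm init}}+4V_{m_0}\le\Gamma\le\eps_\alpha\mu_{\rm init}.
\]
By Proposition \ref{prop_count}, the long steps return a point that is $\eps_\alpha$-centered, and hence $\eps_2$-centered, at $\bar\mu$. An accepted trial step satisfies \eqref{eq_goal} by Proposition \ref{prop_trial}. Otherwise the short steps return a point with $G_{N,\mu_*}\le\eps_2cV_N\le V_N$, because $c\le1600\kappa^2$.

\emph{Iterations.} For the long steps $T=\max\{0,\Lambda-\ln\alpha\}$, and Proposition \ref{prop_count} gives the first two terms of \eqref{eq_K}. For the short steps the growth factor is $2$ and $T=\ln(800\alpha^2\kappa^2/c)\le C\ell$. Together with the trial step they give the last term.

\emph{Passes.} Assumption \ref{ass_V} implies $V_n\le NV_N/n$. So every $n\in\cN$ with $n\ge8NV_N/(\eps\nu)$ has $V_n\le\eps\nu/8$, and by the form of the grid a step reads at most
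\begin{equation}\label{eq_size}
m_0+N\min\Big\{1,\frac{16V_N}{\eps\nu}\Big\}
\end{equation}
samples. The terms $m_0$ and the evaluation of $\bg_0$ contribute at most $(K+1)m_0/N$ to $P$.

In the long steps, $16V_N/(\eps\nu)=(16/\alpha)\min\{1,\alpha\bar\mu/\mu_k\}$. By \eqref{eq_weighted} with $t=\ln\alpha$, and since $B\ge1/20$, these terms sum to at most $CB\sqrt{(\ln\alpha)/\alpha}$. The trial step costs one pass. Under \eqref{eq_bias} it is accepted, which proves \eqref{eq_onepass}.

In the short steps $\nu\ge\mu_k/2$, so the minimum in \eqref{eq_size} is at most $\min\{1,a/\mu_k\}$ with $a=32V_N/\eps_2$. We apply \eqref{eq_weighted} with $t=\ln(51200\kappa^2/c)\ge\ln32$. Since $\kappa^2/c\le B^2/4$, we have $\sqrt t\le CB$, so the sum is at most $CB\sqrt t$. This proves \eqref{eq_P}.
\end{proof}

\section{Lower Bound}\label{sec_lower}

A \emph{$K$-round method} chooses $K$ points adaptively, possibly at random, and then outputs a point $\hat\bw$. At each chosen point it receives the values and all derivatives of $f(\cdot,z)$ for every $z$, and it has no other access to $f$. It may know the sample and the law of $Z$. A run of Algorithm \ref{alg} with $K$ iterations uses at most $K$ rounds.

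\begin{theorem}\label{thm_lower}
For every $K\ge1$ and $W>0$ there is a dimension $p$ with the following property. For every $K$-round method there is a learning problem on $\reals^p$ with $\|\bw^*\|\le W$ such that, with probability at least $9/10$,
\begin{equation}\label{eq_lower}
L(\hat\bw)-L(\bw^*)\ge\big(C(1+K/W^2)\big)^{-(K+1)} .
\end{equation}
Its losses are convex and standard self-concordant, have $\frac32$-Lipschitz gradients, satisfy Assumption \ref{ass_qsc} with $\kappa=1$, and have $\|\nabla f(\bzero,z)\|\le2$.
\end{theorem}

The proof uses a chain of hidden random directions, as in \cite{ws,ass}. Its particular feature is that the links of the chain have geometrically decaying probabilities, while all of them contribute about equally to $\|\bw^*\|^2$.

\begin{proof}
\emph{Construction.} Let $r:=\min\{1,W/(3\sqrt K)\}$, $\eta:=c_0r$ and $\xi:=\eta^{2K}/12$, where $c_0\le1/12$ is an absolute constant chosen below. Fix a smooth convex function $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=2$ on $[1/2,\infty)$, and put $\psi(t):=\eta r^2\Psi(t/r)$. Write the variable as $(\bx_0,\dots,\bx_K)$ with blocks in $\reals^b$, where $b:=\lceil40(K+1)^2/\xi^2\rceil$. Given unit vectors $\bv_0,\dots,\bv_K\in\reals^b$, define $\by_i:=(\bx_{i-1},\eta\bx_i)$, $\ba_i:=(\bv_{i-1},-\bv_i)$ and
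\[
f_0:=\tfrac12\|\bx_0\|^2-2r\,\bv_0^T\bx_0,\qquad
f_i:=\tfrac12\|\by_i\|^2+\psi\Big(\ba_i^T\by_i-\xi\sqrt{1+\|\by_i\|^2}\Big),\quad1\le i\le K .
\]
The loss is $f(\cdot,z)=f_z$. The variable $Z$ equals $i$ with probability $\pi_i$, where $\pi_0=1/S$, $\pi_i=\eta^{2(i-1)}/S$ for $i\ge1$, and $S\in[2,3]$ is the normalizing constant.

\emph{Regularity.} The first three derivatives of $\psi$ are bounded by $Cc_0$. The first three derivatives of its argument with respect to $\by_i$ are bounded by $C$. We fix $c_0$ so small that the second and third derivatives of the composite term have norm at most $1/2$. As a function of $\by_i$, the loss $f_i$ then has Hessian between $\frac12\bI$ and $\frac32\bI$, and
\[
|\nabla^3f_i[\bh,\bh,\bv]|\le\tfrac12\|\bh\|^2\|\bv\|\le\|\bh\|^2_{\nabla^2f_i}\|\bv\|\le\sqrt2\,\|\bh\|^2_{\nabla^2f_i}\|\bv\|_{\nabla^2f_i}.
\]
The claimed properties of the losses follow, because $\by_i$ is a linear contraction of the variable and $f_0$ is quadratic. The term $\pi_if_i$ supplies curvature at least $\eta^{2i}/6$ in block $i$. Hence $L$ is strongly convex with constant $\sigma:=\eta^{2K}/6$.

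\emph{The minimizer.} Let $\bx^\circ$ have blocks $t_i\bv_i$, with $t_i=(1-\eta)r$ for $i<K$ and $t_K=2r$. At $\bx^\circ$ every argument of $\psi$ is at least $(1-3\eta)r-2\xi\ge r/2$, so $\psi'=2\eta r$ there. Apart from the terms that carry the factor $\xi$, block $i$ of $S\,\nabla L(\bx^\circ)$ equals
\[
\eta^{2i}\big[(t_i-2r)+(t_i+2\eta r)\big]\bv_i=\bzero\quad(i<K),\qquad\eta^{2K}(t_K-2r)\bv_K=\bzero\quad(i=K).
\]
Thus $\|\nabla L(\bx^\circ)\|\le2\eta r\xi\le r\xi$, and $\|\bw^*-\bx^\circ\|\le r\xi/\sigma=r/2$. In particular $\|\bw^*\|\le r(\sqrt{K+4}+1/2)\le3r\sqrt K\le W$.

\emph{Each round reveals one direction.} Draw the $\bv_i$ independently and uniformly from the unit sphere, independently of the sample and of the randomness of the method. Consider a modified run in which, in round $k$, every $f_i$ with $i\ge k$ is replaced by $\frac12\|\by_i\|^2$. Let $\bx^1,\dots,\bx^K$ be its queries and $\bx^{K+1}$ its output. Then $\bx^k$ is independent of $\bv_j$ for $j\ge k-1$. Since $\E(\bv_j^T\bx)^2=\|\bx\|^2/b$ for a fixed $\bx$, Markov's inequality and a union bound show that
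\begin{equation}\label{eq_hidden}
|\bv_j^T\bx^k_j|\le\tfrac\xi2\|\bx_j^k\|\qquad\text{for all }1\le k\le K+1\text{ and }k-1\le j\le K
\end{equation}
with probability at least $1-4(K+1)^2/(\xi^2b)\ge9/10$. Under \eqref{eq_hidden}, at the point $\bx^k$ we have $\ba_i^T\by_i\le\xi\|\by_i\|$ for all $i\ge k$. The argument of $\psi$ is then negative, so $f_i=\frac12\|\by_i\|^2$ in a neighborhood of $\bx^k$. By induction on $k$, the true run coincides with the modified run.

On this event the output satisfies
\[
\|\bx_K^{K+1}-2r\bv_K\|^2\ge\|\bx_K^{K+1}\|^2-2r\xi\|\bx_K^{K+1}\|+4r^2\ge(4-\xi^2)r^2\ge(3r/2)^2 .
\]
Therefore $\|\hat\bw-\bw^*\|\ge r$ and $L(\hat\bw)-L(\bw^*)\ge\sigma r^2/2\ge\eta^{2(K+1)}$. This implies \eqref{eq_lower}. By averaging, some fixed choice of the $\bv_i$ gives this conclusion with probability at least $9/10$.
\end{proof}

To compare Theorem \ref{thm_lower} with Theorem \ref{thm_main}, we need the statistical accuracy of these problems. Fix $c$, $W$ and $\delta\le1/10$. On any fixed ball the losses are bounded independently of $K$. There $|L-L_n|$ is at most a constant times $\sum_i|\hat\pi_i-\pi_i|$, where $\hat\pi$ is the empirical law of $n$ samples. This sum has mean at most $\sum_i\sqrt{\pi_i/n}\le2/\sqrt n$. By McDiarmid's inequality, \eqref{eq_event} holds with $V_n=O(\sqrt{\ln((J+1)/\delta)/n})$, even on the larger ball of radius $D+1+\sqrt{2/c}$, which contains every point satisfying \eqref{eq_goal}. For other rates we may use the deterministic loss $f=L$. It satisfies Assumption \ref{ass_qsc}, it gives the method no additional information, and it admits every sequence $V_n$.

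In both cases \eqref{eq_goal} implies $L(\bw)-L(\bw^*)\le(3+cW^2/2)V_N$. A $K$-round method that achieves \eqref{eq_goal} with probability at least $1/2$ on all these problems must therefore satisfy
\begin{equation}\label{eq_necessary}
(K+1)\ln\big(C(1+K/W^2)\big)\ge\ln\frac1{V_N}-\ln\Big(3+\frac{cW^2}2\Big).
\end{equation}
For $V_N=N^{-\gamma+o(1)}$ this forces
\[
K\ge(\gamma-o(1))\frac{\ln N}{\ln\ln N},
\]
which matches Corollary \ref{cor}. The bound persists within the class of problems that satisfy the bias condition in \eqref{eq_bias} for the $\alpha$ of Corollary \ref{cor}. Indeed, if $K\le(1-\zeta)\gamma\ln N/\ln\ln N$ for a fixed $\zeta>0$, then $\sigma\ge V_N^{1-\zeta+o(1)}$, and strong convexity gives $\beta(6\bar\mu)\le18\bar\mu^2W^2/\sigma=o(V_N)$.

\section{Discussions}

The analysis in \cite{ada} asks that every iterate lie in the quadratic convergence region of the next problem, and this caps the growth factor. Identity \eqref{eq_identity} shows that a long step can fail only where the regularization path moves outward, and the path can do so only a bounded number of times. For the issues raised in Section \ref{sec_intro}, the consequences are as follows.

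\begin{itemize}
\item[\bf(i)] Every growth factor is admissible. The number of iterations falls from about $\log_2N$ to $(\gamma+o(1))\ln N/\ln\ln N$, and this is optimal.
\item[\bf(ii)] Under \eqref{eq_bias}, all the subsamples together cost $o(1)$ passes when $\alpha$ is chosen as in Corollary \ref{cor}. Without it, the number of passes remains bounded as $N$ grows.
\item[\bf(iii)] The method starts at the origin and works for every $c>0$. The number of damped steps is bounded explicitly by \eqref{eq_budget}.
\item[\bf(iv)] The only smoothness condition is \eqref{eq_qsc}. It is weaker than the assumptions of \cite{ada}, it survives averaging, and it includes logistic regression.
\end{itemize}

Our optimality claim concerns the number of sequential evaluation points, in the worst case over the dimension and for bounded $B$. It does not concern arithmetic cost. For strongly convex losses and $N$ large relative to the conditioning, one Hessian inversion \cite{adaqn} or one streaming pass \cite{frostig} is already known to suffice. When $B$ is very large compared with $\Lambda$, the accelerated methods of \cite{ball,doikov} have a better iteration bound than \eqref{eq_K}, and we do not determine the exact complexity in that regime. Finally, we have not optimized the constants or tested the method numerically. A practical version would probably need to adapt $\eps$ as it runs.

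\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem_newton} and \ref{lem_transfer}}\label{app_lemmas}

\begin{proof}[Proof of Lemma \ref{lem_newton}]
Put $k:=\kappa/\sqrt\mu$ and $x:=k\lambda$. We may assume $\lambda>0$ in (a) and (b). For $\|\bu\|_\bA=1$ let $h(t):=R_{n,\mu}(\bw+t\bu)-R_{n,\mu}(\bw)$. Since $\|\bu\|\le1/\sqrt\mu$, condition \eqref{eq_qsc} gives $e^{-kt}\le h''(t)\le e^{kt}$ for $t\ge0$.

(a) For every $\bu$ we have $h(t)\ge-\lambda t+(e^{-kt}-1+kt)/k^2$. Minimizing over $t\ge0$ gives
\[
k^2G\le x+(1-x)\ln(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}\le\frac{x^2+x^3}2 .
\]

(b) Along the Newton direction, $h(t)\le-\lambda t+(e^{kt}-1-kt)/k^2$. Minimizing over $t\ge0$ gives
\[
k^2G\ge(1+x)\ln(1+x)-x\ge\frac{x^2}{2+2x/3}.
\]
The last expression is increasing and equals $3/8$ at $x=1$. Hence $x<1$, and then $x^2\le\frac83k^2G$.

(c) Let $\theta:=e^{\kappa\|\bh\|}-1$. By \eqref{eq_qsc}, the symmetric matrix $\nabla^2L_n(\bw+\bh)-\bH$ lies between $-\theta\bH$ and $\theta\bH$. Therefore $|\bv^T(\nabla^2L_n(\bw+\bh)-\bH)\bd|\le\theta\|\bv\|_\bH\|\bd\|_\bH\le\theta\|\bv\|_\bA\|\bd\|_\bH$ for all $\bv$, which is the first claim. The second follows by setting $\bh=t\bd$ and integrating over $t\in[0,1]$.

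(d) For this $\bd$ we have $\nabla R_{n,\mu}(\bw+\bd)=\nabla L_n(\bw+\bd)-\nabla L_n(\bw)-\bH\bd$. Also $\nabla^2R_{n,\mu}(\bw+\bd)\succeq e^{-1/2}\bA$. The claim follows from (c), since $e^{1/4}\varphi(1/2)<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_transfer}]
Let $\rho^2:=\|\bw^*\|^2+4V_n/\mu$, and suppose that $|L-L_n|\le V_n$ on a ball about the origin of radius larger than $\rho$. Every $\bw$ in that ball with $\|\bw\|>\rho$ satisfies
\[
R_{n,\mu}(\bw)-R_{n,\mu}(\bw^*)\ge-2V_n+\frac\mu2\big(\|\bw\|^2-\|\bw^*\|^2\big)>0 .
\]
By convexity, $R_{n,\mu}\le R_{n,\mu}(\bw^*)$ on the segment from $\bw^*$ to $\bw_{n,\mu}$, so this segment contains no such point. Hence
\begin{equation}\label{eq_norm}
\|\bw_{n,\mu}\|^2\le\|\bw^*\|^2+\frac{4V_n}\mu .
\end{equation}
This gives $\|\bw_{N,\mu}\|\le D$ for $\mu\ge\mu_*$, and $\bw_{n,\mu}\in\cW$ for $\mu\ge4\kappa^2V_n$. By strong convexity, an $\eps$-centered point lies within distance $\sqrt{2\eps}$ of $\bw_{N,\mu}$.

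On $\cW$ we have $|L_n-L_N|\le2V_n$. Therefore $G_{N,\mu}(\bw)\le R_{n,\mu}(\bw)-R_{n,\mu}(\bw_{N,\mu})+4V_n\le G_{n,\mu}(\bw)+4V_n$. When $\bw_{n,\mu}\in\cW$, the same argument applies with the two risks exchanged.
\end{proof}

\subsection{Proof of Proposition \ref{prop_trial}}\label{app_trial}

Write $\eps=\eps_\alpha$ and $\bA=\bH+\mu_*\bI$. Put $\bd_1:=\bd(\bar\mu)$, $\bd_2:=\bd(\mu_*)-\bd_1$, $\bu:=\bw+\bd_1$ and $s_i:=\kappa\|\bd_i\|$.

By Lemma \ref{lem_newton}(b), $\|\bd_1\|^2_{\bH+\bar\mu\bI}\le3\eps\bar\mu$. Hence $s_1\le\sqrt{3/1600}<0.044$ and $\bu\in\cW$. By \eqref{eq_amgm} and $\eps\bar\mu=\alpha V_N$,
\[
s_1\|\bd_1\|_\bH\le\tfrac32\kappa\eps\sqrt{\bar\mu}=\tfrac32\sqrt{V_N/800}.
\]
Let $\be_1:=\nabla L_N(\bu)-\bg-\bH\bd_1$. Part (c) of Lemma \ref{lem_newton}, and parts (d) and (a), give respectively
\begin{equation}\label{eq_first}
\|\be_1\|_{\bA^{-1}}\le0.03\sqrt{V_N},\qquad G_{N,\bar\mu}(\bu)\le0.003\,V_N .
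\end{equation}

\emph{An accepted step is accurate.} Suppose that $\|\bd_2\|_\bA^2\le8V_N$. Since $\mu_*\ge16\kappa^2V_N$, we have $s_2\le1/\sqrt2$, and \eqref{eq_amgm} gives $s_2\|\bd_2\|_\bH\le\sqrt{V_N}$. The gradient of $R_N$ at the output $\bu+\bd_2$ is $\be_1+\be_2$, where $\be_2:=\int_0^1(\nabla^2L_N(\bu+t\bd_2)-\bH)\bd_2\,dt$. By Lemma \ref{lem_newton}(c),
\begin{align*}
\|\be_2\|_{\bA^{-1}}&\le\|\bd_2\|_\bH\int_0^1(e^{s_1+ts_2}-1)\,dt
=e^{s_1}\varphi(s_2)\,s_2\|\bd_2\|_\bH+(e^{s_1}-1)\|\bd_2\|_\bH\\
&\le\big(1.045\cdot0.643+0.045\sqrt8\,\big)\sqrt{V_N}\le0.80\sqrt{V_N}.
\end{align*}
Thus $\lambda_{N,\mu_*}(\bu+\bd_2)\le0.83\,e^{(s_1+s_2)/2}\sqrt{V_N}\le1.21\sqrt{V_N}$. Lemma \ref{lem_newton}(a) applies with $x\le1.21/4$ and gives $G_{N,\mu_*}(\bu+\bd_2)\le0.66\cdot1.21^2\,V_N<V_N$.

\emph{Small bias implies acceptance.} Suppose that $\beta(6\bar\mu)\le V_N$. The function $\beta$ is convex and nonnegative with $\beta(0)=0$. It is therefore nondecreasing, and $\bar\mu\ge2\mu_*$ implies $\beta(\mu_*)\le V_N/12$. By \eqref{eq_event} and the definition of $\beta$,
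\begin{equation}\label{eq_compare}
R_{N,x}(\bv)-R_{N,x}(\bw^*)\ge-2V_N-\beta(x)\qquad\text{for }\bv\in\cW\text{ and }x>0 .
\end{equation}
The function $h(x):=R_{N,x}(\bu)-R_{N,x}(\bw^*)$ is affine in $x$. By \eqref{eq_first} and \eqref{eq_compare},
\[
5h(\mu_*)=6h(\bar\mu)-h(6\bar\mu-5\mu_*)\le0.018\,V_N+3V_N .
\]
Using \eqref{eq_compare} again with $\bv=\bw_N^*$, we obtain $G_{N,\mu_*}(\bu)\le h(\mu_*)+2V_N+V_N/12\le2.7V_N$. Since $2.7/16<3/8$, Lemma \ref{lem_newton}(b) gives $\lambda_{N,\mu_*}(\bu)^2\le7.2V_N$. Finally, $\bA\bd_2=-(\bg+\bH\bd_1+\mu_*\bu)=\be_1-\nabla R_N(\bu)$. Hence
\[
\|\bd_2\|_\bA\le\|\be_1\|_{\bA^{-1}}+e^{s_1/2}\lambda_{N,\mu_*}(\bu)\le2.78\sqrt{V_N}<\sqrt{8V_N},
\]
and the step is accepted.\qed

\subsection{Proof of Corollary \ref{cor}}\label{app_cor}

By convexity, $\|\nabla L_1(\bzero)\|/\kappa\le\max_{\|\bw\|\le1/\kappa}L_1(\bw)-L_1(\bzero)$. On the event \eqref{eq_event} it follows that
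\[
4V_1\le\Gamma\le6V_1+\max_{\|\bw\|\le1/\kappa}L(\bw)-L(\bzero).
\]
Hence $\Lambda=(\gamma+o(1))\ln N$. The three terms of \eqref{eq_K} are $(1+o(1))\Lambda/\ln\Lambda$, $O(B^2\Lambda/\ln^2\Lambda)$ and $O(B\ln(\Lambda+B))$. This proves the bound on $K$ and its uniformity.

For the passes it suffices, by \eqref{eq_onepass}, to verify that $\beta(6\bar\mu)\le V_N$ for large $N$. Integrating \eqref{eq_qsc} twice bounds $f(\bw^*+\bh,z)-f(\bw^*,z)-\nabla f(\bw^*,z)^T\bh$ from below and above by $\varphi(\mp\kappa\|\bh\|)\|\bh\|^2_{\nabla^2f(\bw^*,z)}$. Difference quotients of convex functions are monotone, so we may differentiate under the expectation, and $\E\nabla f(\bw^*,Z)=\bzero$. It follows that $\bH_*:=\E\nabla^2f(\bw^*,Z)$ is finite and
\[
\varphi(-\kappa\|\bh\|)\|\bh\|^2_{\bH_*}\le L(\bw^*+\bh)-L(\bw^*)\le\varphi(\kappa\|\bh\|)\|\bh\|^2_{\bH_*}.
\]
Let $\bw^*+\bh$ minimize $L+\frac x2\|\cdot\|^2$. Its norm is at most $\|\bw^*\|$, so $\|\bh\|\le2\|\bw^*\|$. With $\theta:=\varphi(-2B)\le1/2$ we get
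\begin{equation}\label{eq_beta}
\beta(x)\le-x\,\bh^T\bw^*-\theta\|\bh\|^2_{\bH_*+x\bI}\le\frac{x^2}{4\theta}\|\bw^*\|^2_{(\bH_*+x\bI)^{-1}} .
\end{equation}
The set of minimizers of $L$ is $\bw^*+\ker\bH_*$. Since $\bw^*$ has least norm, it lies in the range of $\bH_*$. Thus $\beta(x)=O(x^2)$, and $\beta(6\bar\mu)=O(\alpha^4V_N^2)=o(V_N)$.\qed

Up to the factor $4\theta$, the right hand side of \eqref{eq_beta} is the squared bias used in \cite{mbr}. If $\bw^*=\bH_*^{s}\bv$ with $0<s\le1/2$, it is at most $x^{1+2s}\|\bv\|^2/(4\theta)$. Under any such source condition, the bound $P\le1+o(1)$ is therefore uniform in the dimension as well.

\subsection{Proof of Proposition \ref{prop_square}}\label{app_square}

By \eqref{eq_norm}, both $\|\bw_m^*\|^2$ and $\|\bw_n^*\|^2$ are at most $\|\bw^*\|^2+4/c$. Strong convexity gives $\|\bw_m-\bw_m^*\|\le\sqrt{2/c}$. So $\bw_m$ and $\bw_n^*$ lie in the ball on which $|L_n-L_m|\le2V_m$, and
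\[
R_n(\bw_m)\le R_m(\bw_m)+2V_m\le R_m(\bw_n^*)+3V_m\le R_n(\bw_n^*)+5V_m+\frac{cV_m}2\|\bw_n^*\|^2\le R_n(\bw_n^*)+aV_m .
\]
Let $\lambda$ be the Newton decrement of $R_n$ at $\bw_m$. For a standard self-concordant function the suboptimality is at least $\lambda-\ln(1+\lambda)$ \cite[Section 4.1]{nesterov}. The hypothesis gives $aV_m\le1/(144a)<10^{-3}$, which forces $\lambda\le1/4$. When $\lambda\le1/4$, the suboptimality of a standard self-concordant function after one Newton step is at most $144$ times the square of the suboptimality before it \cite[Proposition 4]{ada}. Hence $R_n(\bw_n)-R_n(\bw_n^*)\le144a^2V_m^2\le V_n$.\qed

\end{document}
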